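\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\lS}{\mathtt{S}}
\newcommand{\lT}{\mathtt{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\Dec}{\mathrm{Dec}}

\title{A Short Proof That Layer Ordering Matters in Hybrid Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid sequence models combine attention layers with state-space layers, and their designers must choose an order for these layers. Cooper et al.\ recently proved that every order is the best one for some task: any other order of at most the same depth needs a longer window, a larger state or a higher precision. We give a short, self-contained proof of their full theorem, with explicit constants. The hardest case of the original proof analyzes a chain of random permutations by a mutual induction. We replace it with an explicit task, evaluating a polynomial, whose lower bound is a single count. The other cases follow from the leftover hash lemma and one application of Hoeffding's inequality.
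\end{abstract}

\section{Introduction}

Many current language models interleave two kinds of layers. A windowed attention layer sees its recent context exactly and sees nothing before it. A state-space layer reaches arbitrarily far back, but only through a small state. There are $2^D$ ways to stack $D$ such layers, so it is natural to ask whether some of them can be discarded without losing expressive power.

Cooper, Ma, Mo, Qiu, Bastian, Diakonikolas and Sala~\cite{source} showed that none can. For every ordering they construct a task that this ordering solves with logarithmic state and precision, and on which every competing ordering needs more resources. Their proof is long. When the competitor misses the alternation pattern of the target, it uses a backward induction on lists of candidate keys. The other competitors lead to four cases. Three are handled with inner-product bounds, entropy inequalities and list decoding. The fourth, where state-space layers precede attention layers, uses random permutation tables and a mutual induction over a model of replayed computations. That argument appears in compressed form in the paper and is completed in supplementary material. We know of no other proof of the theorem.

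In this work, we give \textbf{a short proof of the whole theorem}. We keep the outer frame of~\cite{source}, a mixture of one composition task and several tasks for two-block orderings, and we replace the lower bounds. Each of ours follows the same plan. We split the competitor into a lower and an upper part, show that a key is nearly uniform given what the lower part remembers, and then fix that memory. After this step, \emph{the tokens entering the upper part do not depend on the key}.

The largest saving is in the fourth case, where \textbf{an explicit task and one count replace the induction}. The input contains a long polynomial, to be evaluated at a point made of the key and a final query. Listing a few short messages recovers the polynomial from fewer bits than it contains. The only probabilistic result that we use without proof is Hoeffding's inequality, and we assume no lemma of~\cite{source}.

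Section~\ref{sec:main} states the theorem and explains the ideas. Appendix~\ref{app:notation} fixes the parameters, Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:proof} contains the complete proof.

\section{The Layer-Ordering Theorem for Hybrid Models}\label{sec:main}

We first recall the setting of~\cite{source}.

\medskip\noindent\textbf{Preliminaries and Notation.}
A \emph{task} is a function $F:\cV^L\to\cV$ together with a distribution on $\cV^L$. A model embeds each input token in $\{0,1\}^P$, applies a stack of layers, each mapping $(\{0,1\}^P)^L$ to itself, and reads its answer from the last token. Its \emph{error} is the probability that this answer differs from $F$. Our lower bounds allow any embedding and readout maps, and our constructions use the identity for both.

\medskip\noindent\textbf{Transformer Layer.}
On input $(y_t)$, a $\lT$-layer with window $W$ outputs $f(y_{t-W+1},\dots,y_t)$ at position $t$. The function $f$ is arbitrary, and nonpositive positions hold a fixed symbol.

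\medskip\noindent\textbf{State-Space Model Layer.}
An $\lS$-layer with $B$ bits has at most $2^B$ states. From a fixed initial state it computes $h_t=u(h_{t-1},y_t)$ and outputs $v(h_t)$, where $u$ and $v$ are arbitrary. In particular, any token that it passes upward must fit in its state.

\medskip
The \emph{profile} of a model is the word in $\{\lS,\lT\}^*$ listing its layers from the input upward. We write $A\preceq A'$ if $A$ is a subsequence of $A'$, and otherwise say that $A'$ \emph{avoids} $A$. Shrinking every run of equal letters in $A$ to one letter gives $\comp(A)$. The class $\cM_A(B,P,W)$ consists of the models with profile $A$ and \emph{budget} $(B,P,W)$, meaning states of at most $B$ bits, tokens of at most $P$ bits and windows of length at most $W$.

\subsection{Separations under Budget Constraints}

\begin{theorem}[Theorem 1 of~\cite{source}, with explicit constants]\label{thm:main}
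Let $\tau$ be a profile of depth $D\ge1$, let $\alpha=\comp(\tau)$, let $\eps\in(0,1)$, and put $\lambda=1+1/(8D)$. For all sufficiently large $m$, there are a task with $|\cV|,L\le m^{O_{D,\eps}(1)}$ and an integer $B_m=O_{D,\eps}(\log m)$ with the following properties.
\begin{enumerate}
\item (Completeness) Some model in $\cM_\tau(B_m,B_m,m+1)$ has error $0$.
\item (Soundness for wrong ordering) If $|A|\le D$ and $\alpha\not\preceq A$, then every model in $\cM_A(B,P,W)$ with error at most $1/(6D)$ has $W>m^{1/\eps}$ or $\max\{B,P\}>m$.
\item (Soundness for insufficient profile) If $|A|\le D$ and $\tau\not\preceq A$, then every model in $\cM_A(B,P,W)$ with error at most $1/(6D)$ has $W>\lambda(m+1)$ or $\max\{B,P\}>\lambda B_m$.
\end{enumerate}
\end{theorem}

In the notation of~\cite{source}, this gives $c_\tau=1$, $\lambda_\tau=\lambda$ and $B_{\tau,m}=P_{\tau,m}=B_m$. The error threshold is written there as $O(1/D)$ and is $1/(8D)$ in the proof. The rest of this section is an informal overview.

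\medskip\noindent\textbf{Warm Up: $\lS\lT\lT$ against $\lT\lS\lT$.}
Let the input be a row index $y$, a long gap, a square matrix $X$ that fills $2m$ tokens, and a column index $q$. The answer is $X_{y,q}$. An $\lS\lT\lT$ model keeps $y$ in its state and half of $X$ in each window.

In a $\lT\lS\lT$ model, the first layer has lost sight of $y$ when $X$ arrives. The answer is determined by three things. The first is the last $W$ tokens that this layer emits before $q$, which depend only on $X$. The second is the token that it emits at $q$, which depends on $(X,q)$. The third is one earlier state of the $\lS$-layer, which depends on $(X,y)$. Listing the second item for every column and the third for every row takes only $O(\sqrt m\log m)$ bits. So a correct model compresses the $2m$ tokens of $X$ into $W+o(m)$ tokens, and it needs longer windows or wider tokens.

Nothing here depends on how the upper layers are arranged, apart from their total window length. This is why the general case $\lS^r\lT^s$ needs no induction. There we let $y$ be a hash of a string too long for $r-1$ states. We also replace the matrix by the table of values of a polynomial, so that the bound tolerates constant error.

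\medskip\noindent\textbf{Hidden Keys for Deeper Hybrid Models.}
For the wrong ordering we use the task of~\cite{source}. It computes $z_i=H(z_{i-1},x_i)$ for a random function $H$ and blocks $x_i$ separated by long gaps. We show by forward induction that $z_i$ is nearly uniform given the memory of any model that avoids $\lS(\lT\lS)^i$. Such a model consists of a lower part that avoids $\lS(\lT\lS)^{i-1}$, then some $\lS$-layers, then some $\lT$-layers. Once the memory of the lower part is fixed, the way the model processes $(z_{i-1},x_i)$ has a much shorter description than $H$. A union bound over these descriptions completes the step.

\section{Conclusion}

The layer-ordering theorem follows from hiding a key from the lower layers of a model and counting what the upper layers can still learn. The tasks behind part~3 are now explicit and use only arithmetic over finite fields. The task behind part~2 still uses a random function, and it would be interesting to make it explicit too.

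\subsection*{AI use statement}
The proofs and the text of this paper were produced by an AI model.

\begin{thebibliography}{99}\small
\bibitem{bgkl} L.~Babai, A.~G\'al, P.~Kimmel and S.~Lokam. Communication complexity of simultaneous messages. \emph{SIAM J. Comput.}, 2003.
\bibitem{cpw} L.~Chen, B.~Peng and H.~Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
\bibitem{cdms} J.~Cooper, I.~Diakonikolas, M.~Ma and F.~Sala. Expressivity-efficiency tradeoffs for hybrid sequence models. arXiv:2603.08859, 2026.
\bibitem{source} J.~Cooper, M.~Ma, J.~Mo, S.~Qiu, N.~Bastian, I.~Diakonikolas and F.~Sala. The effect of layer ordering in hybrid architectures. arXiv:2610.18104, 2026.
\bibitem{ddv} F.~Dav\`i, S.~Dziembowski and D.~Venturi. Leakage-resilient storage. Cryptology ePrint Archive, 2009/399.
\bibitem{dors} Y.~Dodis, R.~Ostrovsky, L.~Reyzin and A.~Smith. Fuzzy extractors: how to generate strong keys from biometrics and other noisy data. \emph{SIAM J. Comput.}, 2008.
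\bibitem{eym} Y.~Eitan, G.~Yehudai and H.~Maron. Improving the expressive power of hybrid sequence models via multi-hop retrieval. arXiv:2610.25250, 2026.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{ill} R.~Impagliazzo, L.~Levin and M.~Luby. Pseudo-random generation from one-way functions. \emph{STOC}, 1989.
\bibitem{olmo} W.~Merrill et al. Olmo Hybrid: from theory to practice and back. arXiv:2604.03444, 2026.
\bibitem{nw} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 1993.
\bibitem{nz} N.~Nisan and D.~Zuckerman. Randomness is linear in space. \emph{J. Comput. Syst. Sci.}, 1996.
\bibitem{pnp} B.~Peng, S.~Narayanan and C.~Papadimitriou. On limitations of the Transformer architecture. arXiv:2402.08164, 2024.
\bibitem{prs} P.~Pudl\'ak, V.~R\"odl and J.~Sgall. Boolean circuits, tensor ranks, and communication complexity. \emph{SIAM J. Comput.}, 1997.
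\bibitem{rs} I.~Reed and G.~Solomon. Polynomial codes over certain finite fields. \emph{J. SIAM}, 1960.
\bibitem{tv} L.~Trevisan and S.~Vadhan. Extracting randomness from samplable distributions. \emph{FOCS}, 2000.
\bibitem{ye} X.~Ye, X.~He, C.~Liao, C.~Wu and P.~Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763, 2026.
\bibitem{zubic} N.~Zubi\'c, Q.~Li, Y.~Wang and D.~Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.
\end{thebibliography}

\appendix

\section{Notation}\label{app:notation}

Logarithms are binary. We fix $\tau$ and $\eps$ and let $m$ be sufficiently large. Bounds written $O(\cdot)$ or $o(\cdot)$ may depend on $D$ and $\eps$, and are uniform over models and tests. All random variables take finitely many values. The letter $U$ denotes a uniform bit string of the appropriate length, independent of everything else. We use the following parameters.

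\begin{center}
\begin{tabular}{l|l}
\toprule
Symbol & Meaning\\
\midrule
$d=D+2$ & Depth bound for auxiliary models.\\
$G=d\lceil m^{1/\eps}\rceil+1$ & Length of a long gap $0^G$.\\
$\kappa=\lceil\frac23\log m\rceil$ & Length of a short key.\\
$\ell=2\kappa\lceil 2+1/\eps\rceil$ & Length of a long key; $2^\ell\ge m^{2+1/\eps}$.\\
$b=16D\ell$ & Bits of data per token or state.\\
$B_m=b+2\ell=\lambda b$ & State size and precision in Theorem~\ref{thm:main}.\\
\bottomrule
\end{tabular}
\end{center}

Every model that we analyze has depth at most $d$ and $W\le m^{1/\eps}$, so its total window length is less than $G$.

\section{Related Work}\label{app:related}

\noindent\textbf{Theory of Hybrid Models.}
Hybrids were separated from pure architectures by memory in~\cite{cdms} and by circuit complexity in~\cite{olmo}. Communication arguments give lower bounds on function composition for Transformers~\cite{pnp,cpw}, for state-space models~\cite{zubic} and for hybrids with full attention~\cite{ye,eym}.

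The closest work is~\cite{source}, to which Theorem~\ref{thm:main} is due. We take several ideas from it and prove the versions that we need. They are the staggered record of states (Lemma~\ref{lem:cut}), composition with a random function (Definition~\ref{def:chain}), the size-2 cover (Lemma~\ref{lem:cover}), splitting a competitor at its $r$th layer of a given type, and the tagged mixture of tasks. Our $\lT^r\lS^s$ task is a linear variant of theirs. Our $\lS^r\lT^s$ task is an encoded form of their tensor look-up example, which they use as an illustration and in experiments. What is new is its use and analysis for $\lS^r\lT^s$, and the treatment of all cases through hidden keys.

\medskip\noindent\textbf{Extractors and Simultaneous Messages.}
Lemma~\ref{lem:hash} is the leftover hash lemma~\cite{ill} with side information~\cite{dors}, used against bounded memory as in~\cite{nz}. That a random function looks uniform to every member of a small class is a standard idea; see~\cite{tv,ddv}. Listing one message per row and one per column comes from square-root lower bounds for simultaneous-message protocols~\cite{nw,prs,bgkl}. The polynomial encoding is a Reed--Solomon code~\cite{rs}.

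\section{Proving Theorem~\ref{thm:main}}\label{app:proof}

We begin with three short lemmas. We then treat wrong orderings (Theorem~\ref{thm:wrong}) and two-block profiles (Theorem~\ref{thm:two}), and finally mix the tasks.

Until that last step we work with \emph{clocked} models, in which the embedding and the maps $f,u,v$ may depend on the position. A profile \emph{solves} a task if some clocked model with that profile and budget $(b+\ell,b+\ell,m+1)$ has error $0$. In each task, the nonzero parts of the input are independent and uniform.

\paragraph{Records.}
Let $M$ have budget $(B,P,W)$. Its \emph{record} $R_p(M)$ at position $p$ lists, for each $\lS$-layer, the state at position $p+iW$, where $i$ is the number of $\lT$-layers below that layer. It has at most $B$ bits per $\lS$-layer.

\begin{lemma}[Cut]\label{lem:cut}
Let $M$ be a clocked model with at most $j$ $\lT$-layers. Then $R_p(M)$ depends only on the input up to position $p+jW$. Moreover:
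\begin{enumerate}
\item[(i)] for $p'>p+jW$, the output at $p'$ is determined by $R_p(M)$ and the inputs at $p+1,\dots,p'$;
\item[(ii)] for $p'\ge p$, the record $R_{p'}(M)$ is determined by $R_p(M)$ and the inputs at $p+1,\dots,p'+jW$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds because layers are causal. For the others, go up through the layers, maintaining that the input of a layer with $i$ $\lT$-layers below it is known after position $p+iW$. If this layer is a $\lT$-layer, its output is known after $p+(i+1)W$. If it is an $\lS$-layer, we resume it from its recorded state, so its states and outputs are known after $p+iW$. Each value is computed from the record and from inputs at positions no later than its own.
\end{proof}

\paragraph{Hidden Keys.}
A random bit string $y$ is \emph{hidden from} $c$ if the total variation distance between $(y,c)$ and $(U,c)$ is $o(1)$. A \emph{test} is a $\{0,1\}$-valued function $\theta(y,c)$, and we write $\bar\theta(y,c)=\theta(y,c)-\E_U\theta(U,c)$. Thus $y$ is hidden from $c$ exactly when $\E\bar\theta(y,c)\le o(1)$ for all tests. If an $n$-bit string is hidden from $c$, then any function of $c$ equals it with probability at most $2^{-n}+o(1)$.

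The next lemma lets us assume that $c$ is fixed, that the key is exactly uniform, and that all other information about the past is a function of the key.

\begin{lemma}[Fixing the past]\label{lem:fix}
Let $y$ be hidden from $c$, let $\gamma$ be any random variable, and let $\varphi$ take values in $[-1,1]$. There are a value $c_0$ and a function $g$ with
\[
\E\,\varphi(y,c,\gamma)\le \E\,\varphi(U,c_0,g(U))+o(1).
\]
\end{lemma}

\begin{proof}
Put $\psi(y,c)=\max_\gamma\varphi(y,c,\gamma)$. Then $\E\varphi(y,c,\gamma)\le\E\psi(y,c)\le\E\psi(U,c)+o(1)$. Let $c_0$ maximize $\E\psi(U,c_0)$, and let $g(y)$ attain the maximum in $\psi(y,c_0)$.
\end{proof}

\begin{lemma}[Hashing]\label{lem:hash}
Let $z\in\F_2^n$ be hidden from $c$, let $\rho$ take at most $2^e$ values, and let $\Phi\in\F_2^{n'\times n}$ be uniform and independent of $(z,c,\rho)$. If $n-n'-e\ge\log m$, then $\Phi z$ is hidden from $(c,\rho,\Phi)$.
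\end{lemma}

\begin{proof}
Fix a test $\theta$ and put $\varphi(z,c,\rho)=\E_\Phi\bar\theta(\Phi z,(c,\rho,\Phi))$. By Lemma~\ref{lem:fix}, we may bound $\E\varphi$ assuming that $c$ is fixed, $z$ is uniform and $\rho=g(z)$. For a fiber $Z$ of $g$, let $N_{Z,y}$ count the $z\in Z$ with $\Phi z=y$. Two distinct vectors collide with probability $2^{-n'}$, so
\[
\E_\Phi\sum_y\bigl(N_{Z,y}-2^{-n'}|Z|\bigr)^2=|Z|+2^{-n'}|Z|(|Z|-1)-2^{-n'}|Z|^2\le|Z|.
\]
Applying Cauchy--Schwarz twice gives
\[
\E\varphi\le 2^{-n}\sum_Z\E_\Phi\sum_y\bigl|N_{Z,y}-2^{-n'}|Z|\bigr|
\le 2^{-n}\sum_Z\sqrt{2^{n'}|Z|}\le 2^{(n'+e-n)/2}=o(1).\qedhere
\]
\end{proof}

\subsection{Wrong ordering}

\begin{theorem}\label{thm:wrong}
The profile $\alpha$ solves a task of length $O(m^{1/\eps})$ on which every clocked model that has depth at most $D$, avoids $\alpha$, and satisfies $B,P\le m$ and $W\le m^{1/\eps}$ has error $1-o(1)$.
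\end{theorem}

Let $k$ be the number of letters $\lT$ in $\alpha$, and put $\beta_i=\lS(\lT\lS)^i$. We first treat $\beta_k$, which differs from $\alpha$ by at most one $\lS$ at each end.

\begin{definition}[Composition task]\label{def:chain}
Let $\cX=(\{0,1\}^{2d})^m$ and $H:\{0,1\}^\ell\times\cX\to\{0,1\}^\ell$. The input is
\[
(z_0,\ 0^G,\ x_1,\ 0^G,\ \dots,\ x_k,\ 0^G),
\]
where $z_0\in\{0,1\}^\ell$ takes one position and each $x_i\in\cX$ takes $m$ positions. The answer is $z_k$, where $z_i=H(z_{i-1},x_i)$. We write $p_i=1+i(m+G)$, so that $z_0$ is at $p_0$ and $x_i$ ends at $p_i$.
\end{definition}

\begin{lemma}\label{lem:chain}
There is a function $H$ with the following property. If $0\le i\le k$ and $M$ is a clocked model that has depth at most $d$, avoids $\beta_i$, and satisfies $B,P\le m$ and $W\le m^{1/\eps}$, then $z_i$ is hidden from $R_{p_i}(M)$.
\end{lemma}

\begin{proof}
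We may take all states and tokens to have exactly $m$ bits. Put $N=2^\ell$.

\emph{Choice of $H$.} Call a map $Q$ on $\{0,1\}^\ell\times\cX$ \emph{simple} if
\[
Q(z,x)=\bigl(a(x),\ \Run(g(z),E(x))\bigr).
\]
Here $a$ and $g$ are arbitrary functions that return lists of states, at most $d$ states in total, and $E$ is an arbitrary function that returns $m+G$ tokens. The value $\Run(\gamma,w)$ is the list of final states of some fixed stack of clocked $\lS$-layers, started in the states $\gamma$ and fed the word $w$. Apart from the lengths of the two lists, a simple map and a test $\theta(y,Q)$ are described by
\[
\underbrace{|\cX|(d+m+G)m}_{a,\,E}+\underbrace{Ndm}_{g}+\underbrace{2d(m+G)m\,2^{2m}}_{\Run}+\underbrace{N2^{dm}}_{\theta}=O(N|\cX|/m)
\]
bits, because $N\ge m^{2+1/\eps}$ and $|\cX|=2^{2dm}$.

Choose $H$ uniformly at random. For fixed $(Q,\theta)$, the $N|\cX|$ variables $\bar\theta(H(z,x),Q(z,x))$ are independent, have mean zero, and each lie in an interval of length $1$. Hoeffding's inequality~\cite{hoeffding} states that the average of $n$ such variables exceeds $\delta$ with probability at most $\exp(-2\delta^2n)$. Take $\delta=m^{-1/3}$. By a union bound, some $H$ satisfies
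\begin{equation}\label{eq:H}
\E_{z,x}\,\bar\theta\bigl(H(z,x),Q(z,x)\bigr)\le m^{-1/3}\qquad\text{for all simple $Q$ and all tests $\theta$,}
\end{equation}
where $(z,x)$ is uniform. Fix this $H$.

\emph{Induction on $i$.} If $M$ avoids $\beta_0=\lS$, its record is empty and the claim holds. Let $i\ge1$, and let $M'$ be the longest initial part of $M$ that avoids $\beta_{i-1}$. The next layer, if there is one, completes $\beta_{i-1}$ and so is an $\lS$-layer. The layers after it avoid $\lT\lS$. Hence $M$ consists of $M'$, then a stack of $\lS$-layers, then a stack of $\lT$-layers, where any part may be empty.

Let $j$ be the number of $\lT$-layers in $M'$. Then $R_{p_{i-1}}(M)=(c,\gamma)$, where $c=R_{p_{i-1}}(M')$ and $\gamma$ lists the states of the $\lS$-stack at position $p_{i-1}+jW$. By induction, $z_{i-1}$ is hidden from $c$. Since $jW<G$, the block $x_i$ is independent of $(z_{i-1},c,\gamma)$, and it is the only nonzero input at positions $p_{i-1}+1,\dots,p_i+jW$.

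By Lemma~\ref{lem:cut}, the record $R_{p_i}(M')$ is therefore a function $a_c(x_i)$ of $c$ and $x_i$. Likewise, the $m+G$ outputs of $M'$ at positions $p_{i-1}+jW+1,\dots,p_i+jW$ form a word $E_c(x_i)$. The final $\lT$-layers add nothing to the record, so
\[
R_{p_i}(M)=\bigl(a_c(x_i),\ \Run(\gamma,E_c(x_i))\bigr).
\]
For any test $\theta$, it follows that $\E\bar\theta(z_i,R_{p_i}(M))=\E\varphi(z_{i-1},c,\gamma)$, where
\[
\varphi(z,c,\gamma)=\E_x\,\bar\theta\Bigl(H(z,x),\bigl(a_c(x),\Run(\gamma,E_c(x))\bigr)\Bigr).
\]
At a cost of $o(1)$, Lemma~\ref{lem:fix} fixes $c$, makes $z$ uniform and sets $\gamma=g(z)$. The second argument of $\bar\theta$ is then a simple map, so~\eqref{eq:H} bounds the expectation by $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wrong}]
Use the composition task with the function $H$ of Lemma~\ref{lem:chain}. Delete the first gap if $\alpha$ begins with $\lT$, and the last gap if $\alpha$ ends with $\lT$.

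\emph{Completeness.} The letters of $\alpha$ now correspond, in order, to the gaps and blocks. Each $\lS$-layer carries the current key to the last position of its gap. The $i$th $\lT$-layer sees $z_{i-1}$ and $x_i$ in one window of length $m+1$, and writes $z_i$ at the last position of $x_i$. Everywhere else, the layers copy their input.

\emph{Soundness.} We turn a model $M$ that avoids $\alpha$ into a model $M^+$ with the same error on the task with no gap deleted. If the first gap was deleted, add a bottom $\lS$-layer that carries the embedded token $z_0$ to position $G+1$ and copies its input afterwards. The layers of $M$ treat position $G+1$ as their first position. If the last gap was deleted, add a top $\lS$-layer that carries the final token of $M$ across that gap. Each added layer needs at most $m$ bits.

The letters added to the ends of the profile are those that turn $\alpha$ into $\beta_k$. So $M^+$ avoids $\beta_k$ and has depth at most $d$. By Lemma~\ref{lem:cut}, its answer is a function of $R_{p_k}(M^+)$. By Lemma~\ref{lem:chain}, this answer equals $z_k$ with probability at most $2^{-\ell}+o(1)$.
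\end{proof}

\subsection{Insufficient layers}

A \emph{two-block profile} is a word $\lT^r\lS^s$ or $\lS^r\lT^s$ with $r\ge1$, $s\ge0$ and $r+s\le D$.

\begin{theorem}\label{thm:two}
Every two-block profile $\sigma$ solves a task of length $O(m^{1/\eps})$ on which every clocked model that has depth at most $D$, avoids $\sigma$, and satisfies $B,P\le\lambda^2b$ and $W\le\lambda^2m$ has error at least $2/5-o(1)$.
\end{theorem}

These profiles suffice because $D$ of them identify $\tau$.

\begin{lemma}[Cover]\label{lem:cover}
There are two-block profiles $\sigma_1,\dots,\sigma_D\preceq\tau$ such that every $A\ne\tau$ with $|A|\le D$ avoids one of them.
\end{lemma}

\begin{proof}
Write $\bar\tau_i$ for the letter other than $\tau_i$. Put $\sigma_i=\tau_i^{\,r}\bar\tau_i^{\,s}$, where $r$ counts the letters $\tau_i$ in $\tau$ up to and including position $i$, and $s$ counts the letters $\bar\tau_i$ after position $i$.

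If some letter occurs fewer times in $A$ than in $\tau$, then $A$ avoids $\sigma_i$ for the last position $i$ of that letter in $\tau$. Otherwise $A$ is a rearrangement of $\tau$. Let $i$ be the first position where they differ. In $A$, the $r$th letter $\tau_i$ comes after position $i$, and only $s-1$ letters $\bar\tau_i$ come after position $i$. So $A$ avoids $\sigma_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We use three observations in both cases.

First, $\lambda^4\le(1-\frac1{2D})^{-1}=1+\frac1{2D-1}$, which gives
\begin{equation}\label{eq:slack}
(j-1)\lambda^2\le(j-1)\lambda^4\le j-\tfrac12\qquad(1\le j\le D).
\end{equation}

Second, the profile $\lS^j$ can \emph{hash across a gap}. Suppose that it reads $z\in\F_2^{jb}$, one bit per position, and later reads $\Phi\in\F_2^{\kappa\times jb}$, one column per position. Each layer copies the stream and stores its own $b$ bits of $z$. The layer that stores the $i$th bit multiplies the $i$th column by that bit as it passes, and the top layer sums the resulting columns. At the last column the top layer holds $\Phi z$. Each state has at most $b+2\kappa\le b+\ell$ bits.

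Third, let $M$ avoid $\sigma$. Its \emph{lower part} $M'$ is the longest initial part, including the embedding, with fewer than $r$ layers of the first type in $\sigma$. The remaining layers form its \emph{upper part} $M''$. If $s=0$, then $M'=M$. If $s\ge1$, then $M''$ has at most $s-1$ layers of the second type.

\paragraph{Case 1: $\sigma=\lT^r\lS^s$.}
Put $n=\max\{s,1\}\,b$. The input is
\[
\bigl(x,\ 0^{\lceil(r-1/2)m\rceil},\ \Psi,\ 0^G,\ \Phi\bigr),
\]
where $x\in\F_2^{3Db}$ and $\Psi\in\F_2^{n\times3Db}$ are written one bit per position, and $\Phi\in\F_2^{\kappa\times n}$ one column per position. Put $z=\Psi x$. The answer is $\Phi z$. If $s=0$, the input ends with $\Psi$ and the answer is $z$.

\emph{Completeness.} Each of the first $r-1$ layers moves $x$ forward by $m$ positions and copies $\Psi$ and $\Phi$. Now $x$ starts at position $(r-1)m+1$, and $\Psi$ ends at position $(r-\frac12)m+O(\log^2m)$. So the $r$th layer sees both $x$ and $\Psi$ at the end of $\Psi$ and for $n$ further positions. If $s=0$, it outputs $z$. Otherwise it writes the bits of $z$ on those $n$ positions and copies $\Phi$, and $\lS^s$ hashes across the gap.

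\emph{Soundness.} Let $p$ be the last position of $x$. The lower part has at most $r-1$ $\lT$-layers, and $(r-1)W\le(r-\frac12)m$ by~\eqref{eq:slack}. Hence $R_p(M')$ depends only on $x$. It has at most $D\lambda^2b\le(D+\frac12)b$ bits, and $n\le Db$. By Lemma~\ref{lem:hash} applied to the uniform string $x$, the string $z$ is hidden from $c=(R_p(M'),\Psi)$. If $s=0$, then $c$ determines the model's answer by Lemma~\ref{lem:cut}, so the error is $1-o(1)$.

If $s\ge1$, let $p'$ be the last position of $\Psi$, and write $R_{p'}(M)=(R_{p'}(M'),\rho)$. This record does not depend on $\Phi$, and $c$ determines its first component by Lemma~\ref{lem:cut}(ii). By~\eqref{eq:slack}, $\rho$ has at most $(s-1)\lambda^2b\le n-b/2$ bits. Since $b/2-\kappa\ge\log m$, Lemma~\ref{lem:hash} shows that $\Phi z$ is hidden from $(c,\rho,\Phi)$. This triple determines the model's answer by Lemma~\ref{lem:cut}(i), so the error is again $1-o(1)$.

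\paragraph{Case 2: $\sigma=\lS^r\lT^s$.}
Let $\F$ be the field with $2^{2\kappa}\ge m^{4/3}$ elements, and identify its elements with pairs of $\kappa$-bit strings. The input is
\[
(z,\ 0^G,\ \Phi,\ X,\ q),
\]
where $z\in\F_2^{rb}$ is written one bit per position and $\Phi\in\F_2^{\kappa\times rb}$ one column per position. The block $X$ has $sm$ tokens of $b$ bits. We read it as the list of coefficients of a univariate polynomial over $\F$ of degree less than $smb/(2\kappa)=O(m)$. The last token, at position $L$, is $q\in\{0,1\}^\kappa$. Put $y=\Phi z$. The answer is the value $X(y,q)$ of the polynomial at the point $(y,q)\in\F$. If $s=0$, the input ends with $\Phi$ and the answer is $y$.

\emph{Completeness.} The layers $\lS^r$ compute $y$ by hashing across the gap, which finishes the case $s=0$. Otherwise they discard $z$ and copy $X$ and $q$, while the top one keeps $y$ and outputs $(y,q)$ at position $L$. At positions before $L$, each $\lT$-layer delays its input by $m$. At position $L$, the $i$th $\lT$-layer therefore sees the $i$th group of $m$ tokens from the end of $X$. It evaluates the corresponding terms at $(y,q)$, adds them to a running sum, and passes the point and the sum upward in $4\kappa\le b$ bits. The last layer outputs the sum.

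\emph{Soundness.} Let $p$ be the last position of $z$. The record $R_p(M')$ depends only on $z$, and by~\eqref{eq:slack} it has at most $(r-1)\lambda^2b\le rb-b/2$ bits. By Lemma~\ref{lem:hash}, $y$ is hidden from $c=(R_p(M'),\Phi)$. If $s=0$, then $c$ determines the model's answer, so the error is $1-o(1)$.

Let $s\ge1$ and $p'=L-1-(s-1)W$. The upper part has at most $s-1$ $\lT$-layers. By Lemma~\ref{lem:cut} applied to $M''$ at $p'$, the model's answer is a fixed function $\Dec$ of three items.
\begin{enumerate}
\item The outputs of $M'$ at $p'+1,\dots,L-1$. These positions lie in $X$, since $(s-1)W\le sm$. By Lemma~\ref{lem:cut} applied to $M'$ at $p$, the outputs form a word $Y_c(X)$ that depends only on $c$ and $X$. It has at most $(s-1)WP$ bits.
\item The output of $M'$ at $L$. For the same reason, it is a token $a_c(X,q)$ of at most $P$ bits.
\item The record $R_{p'}(M'')$. It depends only on positions before $L$, so it is a function $\rho(z,\Phi,X)$ with at most $DB$ bits.
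\end{enumerate}
Since $(X,q)$ is independent of $(z,\Phi)$, the success probability is $\E\varphi(y,c,z)$, where
\[
\varphi(y,c,z)=\Pr_{X,q}\Bigl[\Dec\bigl(Y_c(X),a_c(X,q),\rho(z,\Phi,X)\bigr)=X(y,q)\Bigr].
\]
This formula makes sense whether or not $z$ is consistent with $y$ and $c$, once we extend $\Dec$ arbitrarily to all triples. By Lemma~\ref{lem:fix}, there are a fixed $c$, which includes $\Phi$, and a function $g$ for which the success probability is at most
\[
\Pr_{X,y,q}\bigl[\Gamma_X(y,q)=X(y,q)\bigr]+o(1),
\qquad
\Gamma_X(y,q):=\Dec\bigl(Y_c(X),a_c(X,q),\rho(g(y),\Phi,X)\bigr).
\]
Here $X$, $y$ and $q$ are independent and uniform.

The whole table $\Gamma_X$ is determined by $Y_c(X)$, the $2^\kappa$ tokens $a_c(X,q)$ and the $2^\kappa$ records $\rho(g(y),\Phi,X)$. By~\eqref{eq:slack} and $2^\kappa\le2m^{2/3}$, these take at most
\[
(s-1)WP+2^\kappa(P+DB)\le(s-\tfrac12)mb+o(m)
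\]
bits. Call $X$ \emph{good} if it agrees with $\Gamma_X$ on more than $3/5$ of $\F$. Two good polynomials with the same table agree with each other on more than $|\F|/5$ points. This exceeds their degree, so they are equal. Hence at most $2^{(s-1/2)mb+o(m)}$ of the $2^{smb}$ polynomials are good, and the success probability is at most $3/5+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let task $0$ be the task of Theorem~\ref{thm:wrong}, and put $\sigma_0=\alpha$. For $1\le i\le D$, let task $i$ be the task of Theorem~\ref{thm:two} for the profile $\sigma_i$ of Lemma~\ref{lem:cover}. Pad all inputs on the left with zeros to a common length $L=O(m^{1/\eps})$.

The final task draws $i\in\{0,\dots,D\}$ uniformly, draws an input of task $i$, and attaches the header $(i,t)$ to the token at each position $t$. A header fits in $\ell$ bits, so we may take $\cV=\{0,1\}^{B_m}$, which has polynomial size. The answer is that of task $i$, with the header $(i,L)$. We define it arbitrarily outside the support of the distribution.

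\emph{Completeness.} For each $i$, fix an occurrence of $\sigma_i$ as a subsequence of $\tau$. Every layer passes the current header upward, which costs $\ell$ extra bits in tokens and states. On the header $(i,t)$, the layers in the chosen occurrence apply the appropriate rule of the clocked solution of task $i$, and are idle during the padding. The other layers copy their input. The rules now depend on the position only through the header. So this is an ordinary model in $\cM_\tau(B_m,B_m,m+1)$, and its error is $0$.

\emph{Soundness.} Let $|A|\le D$, and let $M\in\cM_A(B,P,W)$ have error at most $1/(6D)$. Conditioned on any $i$, its error is at most $(D+1)/(6D)\le1/3$. For fixed $i$, the headers can be absorbed into a clocked embedding. All states and tokens on the padding are constants, and can be absorbed into the initial states and the clocked $\lT$-layers. We thus obtain, for every task $i$, a clocked model with profile $A$, budget $(B,P,W)$ and error at most $1/3$.

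If $\alpha\not\preceq A$, Theorem~\ref{thm:wrong} gives $W>m^{1/\eps}$ or $\max\{B,P\}>m$, which is part~2. If $\tau\not\preceq A$, then $A$ avoids one of $\sigma_1,\dots,\sigma_D$ by Lemma~\ref{lem:cover}. Theorem~\ref{thm:two} then gives $W>\lambda^2m\ge\lambda(m+1)$ or $\max\{B,P\}>\lambda^2b=\lambda B_m$, which is part~3.
\end{proof}

\end{document}
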